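\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the factorisation theorem for predictive rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exchangeable binary trials with prior density \(x^a(1-x)^bP(x)\), where \(a,b>-1\) and \(P\) is a polynomial of degree \(d\) with \(P(0)P(1)\ne0\). Gnedin's factorisation theorem says that the predictive probability splits into linear factors exactly when \(d\le1\), with one further cubic case if the density is allowed to change sign. The theorem was established for small \(d\) with the aid of a computer, and conjectured in general. We give a short proof, by hand, for every \(d\). If \(d\ge2\), each linear factor in question vanishes on a line which meets all three sides of a certain triangle, hence passes through a vertex. This forces \(d=3\) and identifies the lines with the medians.
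\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose the chance of a win in Bernoulli trials is drawn from a density \(f\) on \([0,1]\). An observer who has seen \(A\) wins and \(B\) losses assigns to a further win the probability
\begin{equation}\label{eq:pi}
\pi(A,B)=\frac{m(A+1,B)}{m(A,B)},\qquad m(A,B):=\int_0^1x^A(1-x)^Bf(x)\,{\rm d}x.
\end{equation}
For \(f=1\) this is Laplace's rule \((A+1)/(A+B+2)\), and every Beta prior likewise gives a ratio of two linear functions. Characterisations of priors by linearity of prediction go back to Johnson, see Zabell \cite{Zabell1982}, and were developed for exponential families by Diaconis and Ylvisaker \cite{DiaconisYlvisaker1979}.

Gnedin \cite{Gnedin2026} obtained many nonlinear rules by letting new players compete against a benchmark chosen from a hidden group. Some of these rules \emph{split}, meaning that they are products of ratios of polynomials of degree one in \((A,B)\), complex coefficients being permitted. For instance, the Topp--Leone density \(4x(1-x)(2-x)\) has the rule
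\begin{equation}\label{eq:TL}
\pi(A,B)=\frac{A+2}{A+B+5}\cdot\frac{A+2B+7}{A+2B+6}.
\end{equation}
His factorisation theorem \cite[Theorem 6.14]{Gnedin2026} determines the splitting rules in the class
\begin{equation}\label{eq:f}
f(x)=x^a(1-x)^bP(x),\qquad a,b>-1,\quad P\in\mathbb{R}[x],\quad \deg P=d,\quad P(0)P(1)\ne0,
\end{equation}
provided that \(d\le7\). Either \(d\le1\), or \(P\) is proportional to \((2-x)(1+x)(1-2x)\), in which case \(f\) changes sign. The proof reduces degree \(d\) to \((d-1)!\) linear systems indexed by permutations. The case \(d=2\) is treated separately, and the \(872\) systems for \(3\le d\le7\) are solved by computer algebra. The statement for arbitrary \(d\) is left as a conjecture \cite[Remark 6.15]{Gnedin2026}.\footnote{Our numbering refers to the version of \cite{Gnedin2026} with the bound \(d\le7\). In another version of the preprint the result appears as Theorem 7.13, with the bound \(d\le8\).}

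In this note we prove the theorem for all \(d\), with no enumeration. As in \cite{Gnedin2026}, the task is to factor a polynomial \(Q(u,v)\) of degree \(d\) whose restrictions to the coordinate axes are rising factorials. The new observation is that the restriction to a third line, \(u+v=1-d\), is a rising factorial too. For \(d\ge2\) the three lines bound a triangle, and a factorisation of \(Q\) covers the lattice points of its perimeter by \(d\) lines, none of them a side.

The idea is already visible for the density \(6x^2(1-x)(2-x)^2\), where \(Q\propto u(u+1)+4uv+4v(v+1)\). This quadratic vanishes at the vertices \((0,0)\), \((-1,0)\), \((0,-1)\). Were it a product of two linear factors, one of them would vanish at two vertices, hence along a whole side, which \(Q\) does not.

Covering a triangular grid by lines is a known topic, and we take the idea of looking only at the perimeter from there. Basit, Clifton and Horn \cite[proof of Theorem 2.3]{BasitCliftonHorn2023} bound the size of multiple covers using the fact that a line other than a side contains at most two points of the perimeter. The same count solves Problem 1 of the 2025 International Mathematical Olympiad, proposed by Linus Tang (see \cite{Chen2025}), where the three medians also occur as the exceptional configuration. No result from these sources, or from \cite{Gnedin2026}, is assumed in the proofs below.

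Section~\ref{sec:rule} expresses \(\pi\) through \(Q\), and Section~\ref{sec:split} proves the theorem. Section~\ref{sec:choice} applies it to the benchmark model with an initial group of any size. The limit theorems of \cite{Gnedin2026} are independent of the factorisation problem and are not revisited.

\section{Predictive rules of fixed degree}\label{sec:rule}

Let \(f\) be as in \eqref{eq:f}, not necessarily positive or normalised. We write \([y]^\uparrow_j=y(y+1)\cdots(y+j-1)\) and work with the shifted counts \(u=A+a+1\), \(v=B+b+1\). Following \cite[Proposition 6.1]{Gnedin2026}, expand \(P\) in the Bernstein basis and replace powers by rising factorials:
\[
P(x)=\sum_{j=0}^dc_j\,x^j(1-x)^{d-j},\qquad Q(u,v):=\sum_{j=0}^dc_j\,[u]^\uparrow_j\,[v]^\uparrow_{d-j}.
\]
The polynomial \(Q\) has degree \(d\), and its top homogeneous part \(\sum_jc_ju^jv^{d-j}\) returns \(P(x)\) when evaluated at \((x,1-x)\). Euler's Beta integral gives \(m(A,B)=\Gamma(u)\Gamma(v)\,Q(u,v)/\Gamma(u+v+d)\), whence
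\begin{equation}\label{eq:rule}
\pi=\frac{u}{u+v+d}\cdot\frac{Q(u+1,v)}{Q(u,v)}.
\end{equation}
For signed \(f\) some moments may vanish, and \(\pi\) is understood as the rational function \eqref{eq:rule}.

\section{Complete linear factorisation}\label{sec:split}

The first lemma and its argument are those of \cite[Lemma 6.12]{Gnedin2026}.

\begin{lemma}\label{lem:Q}
The rule \(\pi\) splits exactly when all irreducible factors of \(Q\) over \(\mathbb{C}\) are linear.
\end{lemma}

\begin{proof}
Let \(N\) be the product of the nonlinear irreducible factors of \(Q\), taken with multiplicity. If there are none, \eqref{eq:rule} splits. If \eqref{eq:rule} splits, unique factorisation gives \(N(u+1,v)=\lambda N(u,v)\), and the terms of top degree show that \(\lambda=1\). Being periodic in \(u\), the polynomial \(N\) depends on \(v\) alone, and so has no nonlinear irreducible factors.
\end{proof}

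\begin{lemma}[Three sides]\label{lem:sides}
With \(p\ne0\) denoting the leading coefficient of \(P\),
\begin{equation}\label{eq:sides}
Q(0,v)=P(0)\,[v]^\uparrow_d,\qquad Q(u,0)=P(1)\,[u]^\uparrow_d,\qquad Q(u,1-d-u)=p\,[u]^\uparrow_d.
\end{equation}
\end{lemma}

\begin{proof}
On either axis a single term of \(Q\) survives, with coefficient \(c_0=P(0)\) or \(c_d=P(1)\). For \(v=1-d-u\) we have \([v]^\uparrow_{d-j}=(-1)^{d-j}[u+j]^\uparrow_{d-j}\), hence \([u]^\uparrow_j[v]^\uparrow_{d-j}=(-1)^{d-j}[u]^\uparrow_d\). It remains to note that \(\sum_j(-1)^{d-j}c_j=p\).
\end{proof}

\begin{theorem}\label{thm:split}
Let \(f\) be as in \eqref{eq:f}, with any \(d\ge0\). The rule \(\pi\) splits precisely in the following two cases:
\[
d\le1,\qquad\text{or}\qquad d=3\ \text{ and }\ P\propto(2-x)(1+x)(1-2x).
\]
For a probability density \(f\) only the first case can occur.
\end{theorem}

\begin{proof}
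For \(d\le1\) the rule splits by \eqref{eq:rule}. Let \(d\ge2\) and suppose \(\pi\) splits, so that by Lemma~\ref{lem:Q} the polynomial \(Q\) is a product of \(d\) linear factors. Consider the triangle with vertices
\[
(0,0),\qquad(1-d,0),\qquad(0,1-d).
\]
Each side carries \(d\) lattice points, endpoints included. By \eqref{eq:sides}, the restriction of \(Q\) to a side has degree exactly \(d\), and its roots are these \(d\) points. Thus, on each of the three sides,
\begin{equation}\label{eq:match}
\begin{gathered}
\text{every factor has exactly one zero, this zero is a lattice point,}\\
\text{and every lattice point is a zero of exactly one factor.}
\end{gathered}
\end{equation}

Every factor vanishes at some vertex. Indeed, suppose its values \(z_1,z_2,z_3\in\mathbb{C}\) at the vertices are all nonzero. The zero on the side joining vertices \(i\) and \(j\) gives \(tz_i+(1-t)z_j=0\) for some \(0<t<1\). Then \(z_1/z_2\), \(z_2/z_3\), \(z_3/z_1\) are three negative numbers with product \(1\), which is absurd.

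Any two vertices share a side, so by \eqref{eq:match} no factor vanishes at two vertices, while every vertex is a zero of exactly one factor. The factors are therefore in bijection with the vertices, and \(d=3\).

Now the only lattice point of a side other than the vertices is its midpoint. By \eqref{eq:match}, each factor vanishes at a vertex and at the midpoint of the opposite side, that is, on a median. Hence
\begin{equation}\label{eq:medians}
Q\propto(u-v)(u+2v+2)(2u+v+2).
\end{equation}
Evaluating the top homogeneous part at \((x,1-x)\) yields \(P\propto(2x-1)(2-x)(1+x)\).

Conversely, this cubic has \((c_0,c_1,c_2,c_3)=(-2,-3,3,2)\), so
\[
Q=2\bigl([u]^\uparrow_3-[v]^\uparrow_3\bigr)+3uv(u-v)=(u-v)(2u^2+5uv+2v^2+6u+6v+4),
\]
which is the product in \eqref{eq:medians}, and \(\pi\) splits. The cubic changes sign at \(x=\tfrac12\), so it cannot come from a probability density.
\end{proof}

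\begin{remark}
The step with three negative ratios is the classical fact, associated with Menelaus and Pasch, that a line avoiding the vertices of a triangle cannot meet all three sides. For \(d=1\) the triangle shrinks to a point, which is why the slope of the single factor remains free. All factors found are real, so the theorem is unchanged if splitting is required over \(\mathbb{R}\).
\end{remark}

\begin{remark}
The first two identities in \eqref{eq:sides} are used in \cite[Lemma 6.13]{Gnedin2026}. They match the nonzero roots on one axis with those on the other, and leave the matching arbitrary; this is the source of the \((d-1)!\) cases. The third line occurs, shifted by one, in \cite[Remark 6.2]{Gnedin2026}, where it is noted that \(u+v+d\) does not cancel in \eqref{eq:rule}. What removes the cases is knowing where on that line \(Q\) vanishes.
\end{remark}

\section{Choice priors}\label{sec:choice}

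In the model of \cite{Gnedin2026}, a group of \(k\) players carries independent uniform marks, and the benchmark is selected by a possibly randomised procedure which sees only the ranks. The benchmark rank is then independent of the ordered marks. If the rank has law \(p_0\), called the rank prior, the mark of the benchmark has density
\begin{equation}\label{eq:f0}
f_0=\sum_{r=1}^kp_0(r)\,h_{k,r},\qquad h_{k,r}(x)=k\binom{k-1}{r-1}x^{r-1}(1-x)^{k-r}.
\end{equation}
A newcomer wins by having a smaller mark, so the predictive rule is \eqref{eq:pi} with \(f=f_0\).

Suppose the benchmark is selected among \(k'\le k\) players with rank prior \(p'\), and \(k-k'\) further players join the group. The law of its rank among all \(k\) is the \emph{extension} of \(p'\). The mark has not changed, so \(p'\) and its extension have the same density \eqref{eq:f0}. Since \(h_{k,1},\dots,h_{k,k}\) are linearly independent, no other prior on \(k\) ranks has this density. We can now remove the bound on \(k\) from \cite[Corollary 6.16]{Gnedin2026}.

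\begin{corollary}\label{cor:split}
For every \(k\), the rank priors with a splitting rule are exactly the extensions of the priors supported by a single rank or by two consecutive ranks in a group of size \(k'\le k\).
\end{corollary}

\begin{proof}
Write \(f_0\) in the form \eqref{eq:f} with integers \(a,b\ge0\). Then \(P(0),P(1)>0\), because \(f_0\ge0\). Put \(k'=a+b+d+1\le k\). If the rule splits, then \(d\le1\) by Theorem~\ref{thm:split}. For \(d=0\) we have \(f_0=h_{k',a+1}\), and for \(d=1\)
\[
f_0(x)=P(0)\,x^a(1-x)^{b+1}+P(1)\,x^{a+1}(1-x)^b
\]
is a mixture of \(h_{k',a+1}\) and \(h_{k',a+2}\). In both cases \(p_0\) is the extension of a prior of the stated kind. Conversely, the density of such a prior has the form \eqref{eq:f} with \(d\le1\).
\end{proof}

\begin{example}[Two-stage tournaments]
As in \cite[Example 6.7]{Gnedin2026}, let the benchmark be the weakest of the winners of \(k_1\) groups, each of \(k_2\) players. Then
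\[
f_0(x)\propto(1-x)^{k_2-1}\bigl(1-(1-x)^{k_2}\bigr)^{k_1-1},\qquad d=(k_1-1)(k_2-1).
\]
If \(k_1=1\) or \(k_2=1\), the prior is Beta. Otherwise Theorem~\ref{thm:split} leaves only \(k_1=k_2=2\), so \eqref{eq:TL} is the sole nonlinear splitting rule among these tournaments, whatever their size.
\end{example}

\end{document}
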